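# LP Relaxation of the Potts Problem with a Fixed Number k ≥ 3 of Labels Has a Denominator Threshold at √n

Claude

*Autonomous unpublished manuscript*

**Abstract**—Průša and Werner showed that the LP relaxation of the Potts labeling problem can encode any linear program. Its exact solutions may therefore need exponentially large denominators. We ask how large the denominators of a near-optimal solution must be. For non-negative costs, $n$ objects and a fixed number $k\ge3$ of labels, we study the worst-case ratio between the best solution with common denominator $q$ and the LP optimum. The ratio tends to $1$ if $q\gg\sqrt n$, but it is at least $4/3-o(1)$ if $q\ll\sqrt n$. More precisely, as $n,q\to\infty$ it follows a staircase with levels $1,\frac43,\frac32,\dots,2-\frac2k$, whose jumps lie at $q$ of order $n^{1/2},n^{1/3},\dots,n^{1/(k-1)}$. For the three-terminal cut problem, the ratio jumps from $1$ to the full integrality gap $12/11$ at $q$ of order $\sqrt n$. If the number of labels is unbounded, the threshold for near-optimality is of order $n$.

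**Index Terms**—Potts model, uniform metric labeling, linear programming relaxation, fractionality, graph cover, multiway cut, integrality gap

## 1 Introduction

In the *Potts labeling problem*, each of $n$ objects receives one of $k$ labels. One pays a cost for each assignment and a penalty for each pair of neighbors with different labels [2]. The standard LP relaxation [3] replaces the label of an object by a probability vector, whose entries are called pseudomarginals. With two labels the relaxation has an integral optimum. With three labels, Průša and Werner [1] proved that it is as hard as the general linear program, and they later did the same for other relaxations [4]. Applied to the equation $2^sx=1$, their reduction gives an instance of size $O(s)$ all of whose optima have a denominator at least $2^s$.

This concerns exact optima, and it leaves room for a much simpler picture of approximate ones. Is there always a solution within one percent of the LP optimum whose pseudomarginals are multiples of, say, $1/1000$? If not, how must the denominator $q$ grow with $n$? This is the question of how many bits a pseudomarginal needs. It is also the question of how large a graph cover [5] must be to realize the value of the relaxation approximately. Rounding each pseudomarginal does not settle it, because the resulting error bound scales with the sum of all costs, which may far exceed the optimal value.

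We answer the question for non-negative costs. Fix $k\ge3$ and $0<\varepsilon<1/3$. In the worst case, denominators of order $\sqrt n$ are necessary and sufficient to come within a factor $1+\varepsilon$ of the LP optimum. For smaller $q$ the loss grows in discrete steps: for $r=2,\dots,k-1$, it passes from $2-2/r$ to $2-2/(r+1)$ when $q$ is of order $n^{1/r}$ (Theorem 8). In particular, with three labels and $q=o(\sqrt n)$, fractional solutions have asymptotically the same worst-case ratio as integral labelings (Corollary 9). Non-uniform quantization does not help (Theorem 10). We also treat the relaxation [6] of the three-terminal cut problem (Theorem 11) and an unbounded number of labels (Theorem 12).

We know of no earlier study of this ratio for $q>1$. Bounded denominators of exact optima are a classical topic for multiflows [9]. The closest approximate result is by Chen and Tan [10]. For a variant of 0-extension with six terminals, they show that no bounded number of Steiner points achieves ratio below $1+10^{-18}$. Our hard instances are built on the simplex lattice of Ene and Vondrák [11], whose integral labelings were analyzed by Mirzakhani and Vondrák [12].

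Both sides of the staircase come from one analytic lemma, of a kind known in geometric measure theory [13], [14], [15], [16]. It says that a nearly divergence-free matrix field that is robustly of rank at least $r$ must occupy an $r$-dimensional set (Section 3). For the upper bounds, the field is a dual certificate that rounding is expensive (Section 4). For the lower bounds, it is built from the discrete gradient of a cheap solution (Section 5).

## 2 LP Relaxation with Bounded Denominators

An instance consists of a graph $(V,E)$ of *objects* and *object pairs*, unary costs $g_u\in\mathbb R^k_{\ge0}$, and weights $h_{uv}\ge0$. Write $\|t\|=\frac12\|t\|_1$ for $t\in\mathbb R^k$, and $e_1,\dots,e_k$ for the unit vectors. Euclidean and Frobenius norms are denoted by $|\cdot|$. The relaxation minimizes $F=U+H$, where

$$U(\mu)=\sum_{u\in V}\langle g_u,\mu_u\rangle,\qquad H(\mu)=\sum_{\{u,v\}\in E}h_{uv}\|\mu_u-\mu_v\|,\tag{1}$$

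over probability vectors $\mu_u\in\mathbb R^k$. Let $\mathrm{LP}$ be its optimal value. Let $\mathrm{LP}_q$ be the minimum over *$1/q$-integral* solutions, those with $q\mu_u\in\mathbb Z^k$ for all $u$. Thus $\mathrm{LP}_1$ is the optimum of the Potts problem. Kleinberg and Tardos [3] proved that

$$\mathrm{LP}_1\le2\,\mathrm{LP}.\tag{2}$$

We define $R_k(n,q)$ as the least number $R$ such that $\mathrm{LP}_q\le R\cdot\mathrm{LP}$ for all instances with $k$ labels and at most $n$ objects. We abbreviate

$$\gamma_r=2-2/r.$$

The value $\mathrm{LP}_q$ has a combinatorial meaning. A *$q$-fold cover* replaces each object by $q$ copies and each object pair by a perfect matching between the copies, keeping all costs. If the copies of $u$ and $v$ have label frequencies $\mu_u$ and $\mu_v$, the least number of disagreeing pairs in a matching is $q\|\mu_u-\mu_v\|$. Hence $q\,\mathrm{LP}_q$ is the least cost of a labeling of a $q$-fold cover.

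In proofs, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters fixed at the start of the statement.

## 3 Spreading of Balanced Fields

The following lemma is a quantitative relative of Alberti's rank-one theorem [13] and of the structure and dimension theorems in [14], [15]. Scale-invariant bounds of this type were obtained by De Philippis, Gennaioli, Pigati and Rindler [16], from whom we take the idea of following the entropy of a sub-measure along the heat flow. We need a form that tolerates discretization errors, so we give a full proof.

**Lemma 1.** *Fix $\varepsilon,A>0$, integers $1\le r\le D$, and a compact convex set $\mathcal C\ni0$ of matrices with $D$ columns. Fix a linear functional $\ell$ such that $\ell(M)\le1$ for all $M\in\mathcal C$ of rank less than $r$. There is $c>0$ with the following property. Let $0<\rho\le1$, let $\nu$ be a measure on $\mathbb R^D$ of mass at most $1$, and let $W\colon\mathbb R^D\to\mathcal C$ be measurable. Assume that*

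*(a) $\int\ell(W)\,d\nu\ge1+\varepsilon$;*

*(b) $\left|\int W\nabla\xi\,d\nu\right|\le A(\|\xi\|_\infty+\rho\|\nabla^2\xi\|_\infty)$ for all smooth bounded $\xi\colon\mathbb R^D\to\mathbb R$ with bounded derivatives;*

*(c) $\ell(W)\le1$ holds $\nu$-almost everywhere outside a union of $n$ balls of radius $\rho$.*

*Then $n\ge c\rho^{-r}$.*

**Proof.** For $\beta>0$, let $\mathcal C'$ be the convex hull of $\mathcal C$ and the ball $\{|M|\le\beta\}$. By compactness, we can fix $\beta$ so small that $\ell\le1$ on this ball and

$$M\in\mathcal C',\ \ \ell(M)\ge1+\varepsilon/4\ \Longrightarrow\ M\text{ has at least $r$ singular values}\ge\beta.\tag{3}$$

*Step 1: Removing the divergence.* Let $\kappa>0$ be small and let $\mathbb T=\mathbb R^D/\kappa\mathbb Z^D$. Take a smooth even probability density $\zeta$, supported in the ball of radius $\rho/\kappa$, with $\int|\nabla\zeta|\le C\kappa/\rho$. Let $\nu_1$ and $\sigma_1$ be the images on $\mathbb T$ of $\nu*\zeta$ and $(W\nu)*\zeta$. For smooth $\xi$ on $\mathbb T$, applying (b) to $(\xi-\xi(0))*\zeta$ gives

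$$\Big|\int d\sigma_1\,\nabla\xi\Big|\le C\kappa\|\nabla\xi\|_\infty .$$

By the Hahn–Banach and Riesz theorems, there is a matrix-valued measure $\tau$ of total variation at most $C_1\kappa$ such that the rows of $\sigma_1+\tau$ are divergence-free. Here $C_1$ does not depend on $\kappa$.

Add to $\nu_1+|\tau|/\beta$ a non-negative multiple of Lebesgue measure so that the total mass is $1+C_1\kappa/\beta$. The density of $\sigma_1+\tau$ with respect to this measure lies in $\mathcal C'$. Normalize the mass to $1$, and rename the measure and the density $\nu$ and $W$. If $\kappa$ is small enough, then

$$\int\ell(W)\,d\nu\ge1+\varepsilon/2,\qquad \operatorname{div}(W\nu)=0.\tag{4}$$

Fix such a $\kappa$. We still have $\ell(W)\le1$ outside $n$ balls, now of radius $C\rho$.

*Step 2: Choosing a sub-measure.* Let $Y_0$ have law $\nu$ and let $Y_t=Y_0+B_t\in\mathbb T$, where $B_t$ is an independent Brownian motion with covariance $2tI$. Let $p$ and $pM$ solve the heat equation $\partial_t=\Delta$ with initial data $\nu$ and $W\nu$. For $t>0$ they are smooth, $p>0$, $M\in\mathcal C'$, and

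$$M(t,Y_t)=\mathbb E\,[\,W(Y_0)\mid Y_s,\ s\ge t\,].$$

As $t$ decreases, this is a bounded continuous martingale, and it converges to $W(Y_0)$ as $t\to0$.

Call $(t,y)$ *bad* if $\ell(M(t,y))\le1+\varepsilon/4$. Let $\mathcal E$ be the event that $(t,Y_t)$ is bad for no $t\in(0,1]$, and let $\alpha=\mathbb P(\mathcal E)$. Run the martingale downward from $t=1$ and stop at the first bad point. By (4),
$$1+\varepsilon/2\le1+\varepsilon/4+\alpha\max_{\mathcal C'}\ell,$$
so $\alpha\ge c$.

Define $d\nu_0(x)=\mathbb P(\mathcal E\mid Y_0=x)\,d\nu(x)$. This measure has mass $\alpha$. It is carried by the $n$ balls, because $\ell(W(Y_0))>1$ almost surely on $\mathcal E$. Let $w$ be its heat flow, so that $0<w\le p$. We claim that

$$\int_{\rho^2}^1\int_{\{y:\,(t,y)\text{ bad}\}}w(t,y)\,dy\,\frac{dt}t\le4.\tag{5}$$

Fix $x$. Let $I_t$ be the indicator that $(t,x+B_t)$ is bad, and put $Z_x=\int_{\rho^2}^1I_t\,dt/t$. By Gebelein's inequality [17], a function of $B_s$ and a function of $B_t$ have correlation at most $e^{-|\log(s/t)|/2}$. Therefore

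$$\operatorname{Var}Z_x\le\iint e^{-|\log(s/t)|/2}\,\frac{\mathbb EI_s+\mathbb EI_t}2\,\frac{ds}s\frac{dt}t\le4\,\mathbb EZ_x .$$

Chebyshev's inequality gives $\mathbb P(Z_x=0)\,\mathbb EZ_x\le4$, and hence $\mathbb P(\mathcal E\mid Y_0=x)\,\mathbb EZ_x\le4$. Integrating against $\nu$ proves (5).

*Step 3: Bounding the entropy production.* Unmarked integrals are now over $\mathbb T$. Put $z=\nabla\log w$. Integration by parts gives

$$\frac d{dt}\int p|M|^2=-2\int p|\nabla M|^2,\qquad\frac d{dt}\int w\log\frac wp=-\int w\,|z-\nabla\log p|^2 .$$

Both differentiated integrals are bounded uniformly in $t$, the second because $w\le p$. Moreover, $\operatorname{div}(pM)=0$ means that $M\nabla\log p=-\operatorname{div}M$. It follows that

$$G(t)=\int w\,(|\nabla M|^2+|Mz|^2)\quad\text{satisfies}\quad\int_0^1G(t)\,dt\le C.\tag{6}$$

For smooth vector fields $a,m$ on $\mathbb T$, two integrations by parts give

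$$\int w\,a^T(\nabla z)\,m=\int w\Big[\sum_{i,j}\partial_ja_i\,\partial_im_j-(\operatorname{div}a+a\cdot z)(\operatorname{div}m+m\cdot z)\Big].\tag{7}$$

Fix a smooth function $\chi\ge0$ such that $\lambda\chi(\lambda)\le1$ for $\lambda\ge0$, with equality for $\lambda\ge\beta^2$. Put $\Pi=M^T\chi(MM^T)M$. Then $0\preceq\Pi\preceq I$, and by (3) we have $\operatorname{tr}\Pi\ge r$ at points that are not bad. Apply (7) to corresponding rows $a$ of $\chi(MM^T)M$ and $m$ of $M$, and sum over the rows. Since $|\nabla a|\le C|\nabla M|$ and $|a\cdot z|\le C|Mz|$, we get

$$\Big|\int w\operatorname{tr}(\Pi\nabla z)\Big|\le CG(t).$$

Viewed on $\mathbb R^D$, the function $w(t,y)e^{|y|^2/4t}$ is a positive mixture of exponentials in $y$, hence log-convex. Thus $\nabla z\succeq-I/(2t)$. The entropy $S(t)=-\int w\log w$ therefore satisfies

$$S'(t)=-\int w\operatorname{tr}\nabla z\le\frac1{2t}\int w\operatorname{tr}(I-\Pi)+CG(t).$$

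Integrating and using (5) and (6), we obtain

$$S(1)-S(\rho^2)\le\alpha(D-r)\log(1/\rho)+C.\tag{8}$$

*Step 4: Comparing the endpoints.* Since $w(1,\cdot)\le C$, we have $S(1)\ge-C$. The probability density $w(\rho^2,\cdot)/\alpha$ is a mixture of at most $n$ densities, one for each ball. Each is the image on $\mathbb T$ of a density on $\mathbb R^D$ with variance at most $C\rho^2$, so it has entropy at most $D\log\rho+C$. Mixing adds at most $\log n$. Hence $S(\rho^2)\le\alpha\log(n\rho^D)+C$. Together with (8) this gives $\alpha\log(n\rho^r)\ge-C$. As $\alpha\ge c$, the lemma follows. □

## 4 Rounding

We round in two stages. First we move the pseudomarginals to nearby lattice points, ignoring non-negativity. Then we return to the simplex.

Let $X=\{t\in\mathbb R^k\mid\sum_it_i=0\}$. For a vector $f$ indexed by label pairs $a<b$, put

$$Bf=\sum_{a<b}f_{ab}(e_a-e_b).$$

The map $B$ is onto $X$, and $\|Bf\|\le\|f\|_1$. Given such vectors $f_u$, draw one $\theta\in[0,1)$ uniformly and set $y_u=B\lfloor qf_u+\theta\mathbf 1\rfloor/q$. Then $y_u\in X\cap q^{-1}\mathbb Z^k$, and

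$$\|y_u-Bf_u\|\le\tbinom k2/q,\qquad\mathbb E\|y_u-y_v\|\le\|f_u-f_v\|_1.\tag{9}$$

So the task is to find coordinates $f_u$ with small $\ell_1$ variation.

### 4.1 Subspaces of Low Dimension

The levels of the staircase come from Carathéodory's theorem.

**Lemma 2.** *Let $2\le r\le k$ and let $X'\subseteq X$ be a subspace of dimension less than $r$. There is a linear map $L$ on $X$ such that $BLt=t$ for $t\in X'$ and $\|Lt\|_1\le\gamma_r\|t\|$ for all $t\in X$.*

**Proof.** The cone of vectors $\lambda\in\mathbb R^k_{\ge0}$ orthogonal to $X'$ is defined by fewer than $r$ equations. Its extreme rays therefore have at most $r$ non-zero entries. The cone contains $\mathbf 1$, so $\mathbf 1=\sum_j\lambda^j$, where each $\lambda^j$ lies in the cone and is supported in a set $S_j$ of exactly $r$ labels. Define

$$(Lt)_{ab}=\frac1r\sum_{j:\ a,b\in S_j}(\lambda^j_at_a-\lambda^j_bt_b).$$

For $a\in S_j$, index $j$ contributes $\lambda^j_at_a-\langle\lambda^j,t\rangle/r$ to $(BLt)_a$. This gives $BLt=t$ on $X'$. Each label of $S_j$ occurs in $r-1$ pairs, so $\|Lt\|_1\le\frac{r-1}r\|t\|_1=\gamma_r\|t\|$. □

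### 4.2 From Points to the Lattice

The next lemma shows that $cq^r$ arbitrary points can be rounded almost as well as points in a subspace of dimension $r-1$.

**Lemma 3.** *Fix $2\le r\le k-1$ and $\varepsilon,\delta>0$. There is $c>0$ such that the following holds whenever $|V|\le cq^r$. For all points $x_u\in X$ there are $y_u\in X\cap q^{-1}\mathbb Z^k$ with $\|y_u-x_u\|\le2\delta$ and $H(y)\le(\gamma_r+\varepsilon)H(x)$.*

**Proof.** By taking $c$ small, we may assume that $q$ is large. If $H(x)=0$, round equal points equally. Otherwise scale the weights so that $H(x)=1$. Orient each object pair $e=(u,v)$ and put $t_e=x_v-x_u$.

*An auxiliary linear program.* Let $\rho=\Lambda/q\le1$, where $\Lambda$ is a large constant. A randomly shifted grid partitions $X$ into boxes of Euclidean diameter at most $\rho$ and separates $x_u$ from $x_v$ with probability at most $C\|t_e\|/\rho$. Call a pair *cut* if it is separated, and *inner* otherwise. Fix a shift for which

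$$\sum_{e\text{ cut}}h_e\le C/\rho.\tag{10}$$

Let $Z$ be the minimum of

$$\sum_{e\text{ inner}}h_e\|f_v-f_u\|_1+\sum_{e\text{ cut}}h_e\|Bf_v-Bf_u\|\quad\text{subject to }\ \|Bf_u-x_u\|\le\delta\ \ (u\in V).\tag{11}$$

Round a minimizer as in (9). Then $\|y_u-x_u\|\le2\delta$, and (10) gives $\mathbb EH(y)\le Z+C/\Lambda$. Choose $\Lambda$ so that $C/\Lambda\le\varepsilon/2$. It remains to show that $Z>\gamma_r+\varepsilon/2$ forces $|V|\ge c'\rho^{-r}$ for a constant $c'>0$. So assume this inequality.

*Its dual.* Let $\|\cdot\|_*$ be the norm on $X$ dual to $\|\cdot\|$. For a function on oriented pairs, let $\partial$ denote inflow minus outflow at an object. By LP duality, there are vectors $\pi_u\in X$, vectors $\psi_e$ on inner pairs with $\|\psi_e\|_\infty\le h_e$, and vectors $\varphi_e\in X$ on cut pairs with $\|\varphi_e\|_*\le h_e$, such that

$$Z=\sum_u\langle\pi_u,x_u\rangle-\delta\sum_u\|\pi_u\|_*,\qquad B^T\pi'_u=(\partial\psi)_u,\quad\text{where }\pi'_u=\pi_u-(\partial\varphi)_u.\tag{12}$$

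Write $u\in Q$ if $x_u$ lies in the box $Q$. Inner pairs do not leave their box and $B^T$ is injective on $X$, so $\sum_{u\in Q}\pi'_u=0$. For boxes $Q$ and cut pairs $e$, define linear maps of $X$ by

$$M_Q=\sum_{u\in Q}\pi'_ux_u^T,\qquad M_e=\varphi_et_e^T .$$

Their traces add up to $\sum_u\langle\pi_u,x_u\rangle$.

*The field.* For a linear map $L$ from $X$ to the pair coordinates, put $N(L)=\max_{\|t\|\le1}\|Lt\|_1$. Let

$$\mathcal C=\{M\colon X\to X\mid\operatorname{tr}(M^TBL)\le N(L)\text{ for all }L\},\qquad\ell(M)=\operatorname{tr}M/\gamma_r .$$

The set $\mathcal C$ is closed, convex and contains $0$. It is bounded because every linear map of $X$ has the form $BL$. If $M\in\mathcal C$ has rank less than $r$, apply Lemma 2 to the range of $M^T$. This gives $\operatorname{tr}M=\operatorname{tr}(BLM^T)\le\gamma_r$, that is, $\ell(M)\le1$.

Put $\nu_e=h_e\|t_e\|$, and let $\nu_Q$ be the sum of $\nu_e$ over the inner pairs in $Q$. By (12),

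$$\operatorname{tr}(M_Q^TBL)=\sum_{e\text{ inner in }Q}\langle\psi_e,Lt_e\rangle\le\nu_QN(L),\qquad\operatorname{tr}(M_e^TBL)=\langle\varphi_e,BLt_e\rangle\le\nu_eN(L).$$

Thus $M_Q\in\nu_Q\mathcal C$ and $M_e\in\nu_e\mathcal C$. In each occupied box $Q$, place the mass $\nu_Q$ and the matrix $M_Q$ at a point $o_Q\in Q$. For each cut pair, spread $\nu_e$ and $M_e$ uniformly over the segment $[x_u,x_v]$. Summing gives a probability measure $\nu$ and a matrix-valued measure $W\nu$ with $W\in\mathcal C$.

We check the hypotheses of Lemma 1 on $X\cong\mathbb R^{k-1}$. Condition (c) holds for the balls around the at most $|V|$ points $o_Q$, because each $M_e$ has rank at most $1<r$. By (12),

$$\int\operatorname{tr}W\,d\nu=Z+\delta\sum_u\|\pi_u\|_* .$$

This gives (a) with $\varepsilon/4$. As $\mathcal C$ is bounded, it also gives $\sum_u|\pi_u|\le C$, and then $\sum_u|\pi'_u|\le C/\rho$ by (10). Finally,

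$$\int W\nabla\xi\,d\nu=\sum_Q\sum_{u\in Q}\pi'_u\,\langle x_u-o_Q,\nabla\xi(o_Q)\rangle+\sum_{e\text{ cut}}\varphi_e\,(\xi(x_v)-\xi(x_u)).$$

By Taylor's formula and $\sum_{u\in Q}\pi'_u=0$, the right-hand side differs from $\sum_u\pi_u\xi(x_u)$ by at most $C\rho^2\|\nabla^2\xi\|_\infty\sum_u|\pi'_u|$. This proves (b). Lemma 1 now yields $|V|\ge c'\rho^{-r}=c'\Lambda^{-r}q^r$. □

### 4.3 From the Lattice to the Simplex

Unary costs can be arbitrarily large, so we cannot freely increase a pseudomarginal. We decrease all of them and fill the missing mass with a good labeling.

**Lemma 4.** *Let $z_u\in q^{-1}\mathbb Z^k_{\ge0}$ have deficits $d_u=1-\sum_iz_u(i)$ in $[0,\delta]$. Then*

$$\mathrm{LP}_q\le U(z)+\sum_{\{u,v\}\in E}h_{uv}\big(\|z_u-z_v\|+\tfrac12|d_u-d_v|\big)+2\delta\,\mathrm{LP}.$$

**Proof.** By (2), some labeling $(i_u)$ has cost at most $2\,\mathrm{LP}$. Evaluate $F$ at the $1/q$-integral solution $z_u+d_ue_{i_u}$. The quantity $\|d_ue_{i_u}-d_ve_{i_v}\|$ equals $\frac12|d_u-d_v|$ if $i_u=i_v$, and exceeds this by $\min(d_u,d_v)\le\delta$ otherwise. □

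**Lemma 5.** *Let $\mu$ be feasible and let $\delta$ be a multiple of $1/q$. Let $y_u\in q^{-1}\mathbb Z^k$ have coordinate sum $1$ and satisfy $\|y_u-\mu_u\|\le\delta$. Then $\mathrm{LP}_q\le U(\mu)+H(y)+4k\delta\,\mathrm{LP}$.*

**Proof.** Put $z_u(i)=\max(y_u(i)-\delta,0)$. Since $\|t\|_\infty\le\|t\|$ on $X$, we have $\mu_u(i)-2\delta\le z_u(i)\le\mu_u(i)$. Hence $U(z)\le U(\mu)$ and the deficits lie in $[0,2k\delta]$.

The number $\|z_u-z_v\|+\frac12|d_u-d_v|$ is the larger of the total positive part and the total negative part of $z_u-z_v$. The map from $y_u(i)$ to $z_u(i)$ is monotone and $1$-Lipschitz, so both parts are at most $\|y_u-y_v\|$. Apply Lemma 4. □

We will also use Lemma 4 in another way. A *fractional partition* assigns weights $\lambda_{i,S}\ge0$ to pairs of a label $i$ and a non-empty set $S\subseteq V$, so that each object is covered with total weight $1$. The pair $(i,S)$ costs $\sum_{u\in S}g_u(i)$ plus half the weight of the object pairs leaving $S$. The level sets $\{u\mid\mu_u(i)>t\}$, $t\in[0,1)$, of a feasible $\mu$ form a fractional partition of cost $F(\mu)$.

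**Lemma 6.** *If a fractional partition has cost $\Phi$ and at most $s$ non-zero weights, then $\mathrm{LP}_q\le\Phi+(2s/q)\,\mathrm{LP}$.*

**Proof.** Round each weight down to a multiple $\lambda'_{i,S}$ of $1/q$, and put $z_u(i)=\sum_{S\ni u}\lambda'_{i,S}$. The deficits $d_u=\sum_{i,\,S\ni u}(\lambda_{i,S}-\lambda'_{i,S})$ lie in $[0,s/q]$. Summing over the pairs $(i,S)$ for which $S$ separates $u$ from $v$, we have $\|z_u-z_v\|\le\frac12\sum\lambda'_{i,S}$ and $|d_u-d_v|\le\sum(\lambda_{i,S}-\lambda'_{i,S})$. Apply Lemma 4. □

## 5 Meshes

In this section there are $r+1\ge3$ labels, so $X$ has dimension $r$. Let $V_N$ be the set of vectors in $\mathbb Z^{r+1}_{\ge0}$ with coordinate sum $N$. As in [11], [12], each $b\in V_{N-1}$ defines a *cell* $\{b+e_1,\dots,b+e_{r+1}\}\subseteq V_N$. Two cells share at most one point.

Let $\mathcal B\subseteq V_{N-1}$ and $\varepsilon>0$. Call $b\in\mathcal B$ a *border cell* if $b+e_i-e_j\notin\mathcal B$ for some $i,j$. The *mesh* on $\mathcal B$ has the points of these cells as objects, and it joins all pairs within each cell. The pairs have weight $1+\varepsilon N$ in border cells and weight $1$ in the other cells.

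For a solution $\mu$, define the linear map $J_b\colon X\to X$ by $J_b(e_i-e_j)=\mu_{b+e_i}-\mu_{b+e_j}$. It is the restriction to $X$ of the stochastic matrix with columns $\mu_{b+e_i}$, so

$$\operatorname{tr}J_b=\sum_i\mu_{b+e_i}(i)-1.\tag{13}$$

Before weighting, the cell costs $\operatorname{cost}(J_b)$, where $\operatorname{cost}(J)=\sum_{i<j}\|J(e_i-e_j)\|$. Put

$$T(\mu)=r\sum_{b\in\mathcal B}\operatorname{tr}J_b .$$

A positive multiple of the identity costs $(r+1)/2$ per unit of trace. We will see that a map of rank one costs at least $r$. The next lemma says that solutions with small denominators essentially pay the higher rate.

**Lemma 7.** *Fix $r\ge2$ and $\varepsilon>0$. There is $c>0$ such that every $1/q$-integral solution on every such mesh satisfies*

$$H(\mu)\ge\min\Big\{\frac{T(\mu)}{1+\varepsilon},\ \frac{cN^r}q\Big\}.$$

**Proof.** For distinct labels $i,j,l$, let $\sum_{\rm cyc}$ denote the sum over their three cyclic shifts. Given a linear map $J\colon X\to X$, write each coordinate of $Jt$ as $\langle f,t\rangle$ with $f\in X$. Let $\hat J$ be the matrix whose rows are the vectors

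$$\sum_{\rm cyc}(f_i-f_j)\,e_l\in X,$$

one for each coordinate of $J$ and each ordered triple. These rows are orthogonal to their $f$. If $f_i\ne f_j$, the $r-1$ choices of $l$ give independent rows, which therefore span $X\cap f^\perp$. It follows that $J\mapsto\hat J$ is injective, and that $\hat J$ has rank $r$ whenever $J$ has rank at least $2$.

If $J$ has rank at most one, say $Jt=\langle f,t\rangle d$, then

$$\operatorname{cost}(J)=\|d\|\sum_{i<j}|f_i-f_j|\ge r\,\|d\|\,(\max_if_i-\min_if_i)\ge r\langle f,d\rangle=r\operatorname{tr}J .$$

So Lemma 1 applies with $D=r$, with $\mathcal C=\{\hat J\mid\operatorname{cost}(J)\le1\}$, and with any linear $\ell$ satisfying $\ell(\hat J)=r\operatorname{tr}J$.

Assume that $H=H(\mu)<T(\mu)/(1+\varepsilon)$. Then some $J_b$ is non-zero, so $H>0$. For each $J_b\ne0$, put mass $\operatorname{cost}(J_b)/H$ at the orthogonal projection of $b/N$ to $X$, and set $W=\hat J_b/\operatorname{cost}(J_b)$ there. The total mass is at most $1$, and (a) holds.

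We verify (b) with $\rho=1/N$. Extend $\xi$ from $X$ to $\mathbb R^{r+1}$ so that it is constant along $\mathbf 1$. If $a+e_i\in\mathcal B$ for all $i$, the definition of $J_b$ gives

$$\sum_{\rm cyc}J_{a+e_l}(e_i-e_j)=0 .$$

Multiply by $\xi(a/N)$, sum over all such $a$, and group the terms by cells. A cell that is not a border cell receives all three of its terms. The unweighted costs of the border cells add up to at most $H/(\varepsilon N)$. Therefore

$$\Big|\sum_{b\in\mathcal B}\sum_{\rm cyc}\xi\Big(\frac{b-e_l}N\Big)J_b(e_i-e_j)\Big|\le\frac{CH}N\|\xi\|_\infty .$$

Expand $\xi$ around $b/N$. The terms of order zero cancel, and multiplying by $N$ leaves

$$\Big|\sum_{b\in\mathcal B}\sum_{\rm cyc}\partial_l\xi(b/N)\,J_b(e_i-e_j)\Big|\le CH\big(\|\xi\|_\infty+N^{-1}\|\nabla^2\xi\|_\infty\big).$$

After division by $H$, this is (b). Condition (c) holds with one ball for each cell with $J_b\neq0$. By Lemma 1 there are at least $cN^r$ such cells, and each costs at least $1/q$. □

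## 6 Obtained Bounds

### 6.1 Fixed Number of Labels

We can now prove the main result.

**Theorem 8.** *Fix $k\ge3$, $2\le r\le k-1$ and $\varepsilon>0$. There are $c,C>0$ such that for all $n,q\ge1$:*

*(a) if $n\le cq^r$, then $R_k(n,q)\le2-2/r+\varepsilon$;*

*(b) if $n\ge Cq^r$, then $R_k(n,q)\ge2-2/(r+1)-\varepsilon$;*

*(c) in all cases, $R_k(n,q)\le2-2/k+2k^3/q$.*

**Proof.** In (a) and (b) it suffices to obtain an error $O(\varepsilon)$.

(a) Let $\mu$ be optimal. Apply Lemma 3 to $x_u=\mu_u-e_1$ with $\delta=\varepsilon$, and add $e_1$ back. For small $c$ we have $1/q\le\varepsilon$, so Lemma 5 applies with a multiple of $1/q$ in $[2\varepsilon,3\varepsilon]$. It gives $\mathrm{LP}_q\le(\gamma_r+\varepsilon+12k\varepsilon)\,\mathrm{LP}$.

(b) Take the mesh on $\mathcal B=V_{N-1}$, and put $T=r^2|\mathcal B|/N$. At an object $a\in V_N$, call label $i$ *forbidden* if $i>r+1$ or $a_i=0$. Give forbidden labels the unary cost $qT$ and all other labels the cost $0$.

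A $1/q$-integral solution that uses a forbidden label costs at least $T$. For any other solution, (13) and $|V_N|=\binom{N+r}r$ give

$$T(\mu)=r\Big(\sum_{a\in V_N}\sum_{i:\,a_i>0}\mu_a(i)-|V_{N-1}|\Big)=r\,(|V_N|-|V_{N-1}|)=T.$$

Since $T=O(N^{r-1})$, Lemma 7 gives $\mathrm{LP}_q\ge T/(1+\varepsilon)$ when $N$ is a large enough constant multiple of $q$. The instance then has $O(q^r)$ objects.

The solution $\mu_a=a/N$ uses no forbidden label and pays $\binom{r+1}2/N$ per cell before weighting. The border cells are those with a zero coordinate, and there are at most $r(r+1)|\mathcal B|/N$ of them. Hence

$$\mathrm{LP}\le\binom{r+1}2\frac{|\mathcal B|}N\,\big(1+r(r+1)\varepsilon\big)=\frac T{\gamma_{r+1}}\,(1+O(\varepsilon)).$$

(c) Let $\mu$ be optimal and take $L$ from Lemma 2 with $X'=X$ and $r=k$. Round $f_u=L(\mu_u-e_1)$ as in (9), add $e_1$ back, and apply Lemma 5 with $\delta=\binom k2/q$. □

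**Corollary 9.** *Fix $k\ge3$ and let $n,q\to\infty$. Writing $a\ll b$ for $a/b\to0$, we have*

$$R_k(n,q)\to\begin{cases}1&\text{if }n^{1/2}\ll q,\\ 2-2/r&\text{if }n^{1/r}\ll q\ll n^{1/(r-1)},\quad 3\le r\le k-1,\\ 2-2/k&\text{if }q\ll n^{1/(k-1)}.\end{cases}$$

*For three labels, $R_3(n,q)\to4/3$ whenever $q\ll\sqrt n$, even if $q$ stays bounded.*

**Proof.** Everything follows from Theorem 8 once we recall the standard bound $\mathrm{LP}_1\le\frac43\mathrm{LP}$ for three labels. To see it, choose a random order $(i,j,l)$ of the labels and a uniform $\theta\in[0,1]$. Give $u$ the label $i$ if $\theta<\mu_u(i)$, the label $l$ if $\theta>1-\mu_u(l)$, and the label $j$ otherwise. This preserves the expected unary cost and separates $u$ from $v$ with probability at most $\frac23\|\mu_u-\mu_v\|_1$. □

### 6.2 Arbitrary Quantization

The lower bounds do not depend on the permitted values being equally spaced. These values may even be chosen separately for each instance and label.

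**Theorem 10.** *Fix $k\ge3$, $2\le r\le k-1$ and $\varepsilon>0$. For every $s\ge1$ there is an instance with $k$ labels, $O(s^r)$ objects and $\mathrm{LP}>0$ that has the following property. If $\mu$ is feasible and the pseudomarginals of each label take at most $s$ distinct values, then $F(\mu)\ge(2-2/(r+1)-\varepsilon)\,\mathrm{LP}$.*

**Proof.** Put $q=\lceil4ks/\varepsilon\rceil$ and take the instance from Theorem 8(b) with error $\varepsilon/2$. It has $\mathrm{LP}_q>0$, so $\mathrm{LP}>0$ by (2). The level sets of $\mu$ form a fractional partition with at most $ks$ non-zero weights. By Lemma 6, $F(\mu)\ge\mathrm{LP}_q-\frac\varepsilon2\mathrm{LP}$. □

### 6.3 Three-Terminal Cut

The relaxation [6] of the three-terminal cut problem minimizes $H(\mu)$ with three labels and with terminal $i$ fixed at $e_i$. Its integrality gap is $12/11$ [7], [8]. Let $R^{\rm cut}(n,q)$ be the analogue of $R_3(n,q)$ for instances with at most $n$ non-terminal vertices.

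**Theorem 11.** *For every $\varepsilon>0$ there are $c,C>0$ such that $R^{\rm cut}(n,q)\le1+\varepsilon$ if $n\le cq^2$, and $12/11-\varepsilon\le R^{\rm cut}(n,q)\le12/11$ if $n\ge Cq^2$.*

**Proof.** An edge of weight $h$ from $u$ to terminal $i$ costs $h\sum_{j\ne i}\mu_u(j)$, which is a non-negative unary cost. Edges between terminals add a non-negative constant. So the first claim follows from Theorem 8(a). The upper bound $12/11$ holds because $\mathrm{LP}_q\le\mathrm{LP}_1$.

For the lower bound we adapt the gap examples of [7], [8]. Let $N=3m$ and take the mesh on the hexagon
$$\mathcal B=\{b\in V_{N-1}\mid b_1,b_2,b_3<2m\}.$$
It has $3m^2$ cells, of which $O(m)$ are border cells. Its objects are the $3m^2-2$ points of $V_N$ with all coordinates below $2m$, together with the three sets $P_i=\{a\in V_N\mid a_i=2m\}$ of size $m+1$. Let $Q_i$ consist of the $m-1$ objects of the first kind that have $a_i=0$.

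Join each object in $P_i$ to terminal $i$, and each object in $Q_i$ to the two other terminals, by edges of weight $2$. These edges cost

$$U(\mu)=2\sum_i\sum_{a\in P_i}(1-\mu_a(i))+2\sum_i\sum_{a\in Q_i}(1+\mu_a(i)).$$

Summing (13) over $\mathcal B$ gives

$$T(\mu)=2\Big(-2+\sum_i\sum_{a\in P_i}\mu_a(i)-\sum_i\sum_{a\in Q_i}\mu_a(i)\Big).$$

Hence $T(\mu)+U(\mu)=12m-4$ for every $\mu$, and in particular $T(\mu)\le4N$. Let $m$ be a large constant multiple of $q$. By Lemma 7, every $1/q$-integral solution costs at least $(12m-4)/(1+\varepsilon)$.

The solution $\mu_a=a/N$ pays $3m+O(\varepsilon m)$ on the mesh and $8m-4$ on the terminal edges. The ratio is therefore at least $12/11-O(\varepsilon)$, and the instance has $O(q^2)$ vertices. □

### 6.4 Unbounded Number of Labels

If $k$ may grow with $n$, the threshold for near-optimality moves from $\sqrt n$ to $n$.

**Theorem 12.** *For all $k,n,q$ we have $R_k(n,q)\le1+2n/q$. On the other hand, $R_n(n,q)\ge2-8q/n$.*

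**Proof.** Fractional partitions are the non-negative solutions of at most $n$ linear equations. Hence a cheapest one can be chosen with at most $n$ non-zero weights, and it costs at most $\mathrm{LP}$. Lemma 6 gives the first claim.

For the second claim, assume $n>4q$ and use the gap example of [3]. It is the complete graph on $n$ objects with unit weights, in which label $u$ has a prohibitive cost at object $u$ and all other unary costs vanish. The solution $\mu_u=(\mathbf 1-e_u)/(n-1)$ shows that $\mathrm{LP}\le n/2$.

Consider a $1/q$-integral solution that avoids the prohibitive costs. Let $s$ range over the sizes of the sets $\{u\mid\mu_u(i)\ge t/q\}$, for all labels $i$ and $t=1,\dots,q$. Then $s\le n-1$ and $\sum s=nq$, and the solution costs $\sum s(n-s)/(2q)$. Put $\omega=\sum\min(s,n-s)$.

If $\omega\ge4q$, the cost is at least $n$. Otherwise, let $j$ be the number of sets with $s>n/2$. Since $|jn-nq|\le\omega<n$, we have $j=q$. The large sets contribute at least $q$ to $\omega$, and the small sets contribute the same amount because $\sum s=nq$. So $\omega\ge2q$. Every set has $\max(s,n-s)\ge n-4q$, and the cost is thus at least $n-4q$. □

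## 7 Concluding Remarks

For non-negative costs and a fixed number $k\ge3$ of labels, the worst-case precision needed by the Potts relaxation depends sharply on the goal. An exact optimum can require $\Omega(n)$ bits per pseudomarginal [1]. A factor $1+\varepsilon$, for fixed $0<\varepsilon<1/3$, requires $\frac12\log_2n+O(1)$ bits. A fixed factor strictly between $\gamma_r$ and $\gamma_{r+1}$, where $2\le r\le k-1$, requires $\frac1r\log_2n+O(1)$ bits. By Section 2, the same thresholds govern the degree of graph covers.

Our results complement those of [1] in two directions. The exponential denominators produced by that reduction disappear once any fixed relative error is allowed. Unbounded denominators do not disappear, and for three labels they already occur on a planar triangular mesh.

The non-negative form (1) of the objective matters. In the reparameterized form used in [1], the optimal value can be zero and attained only at points with exponential denominators, so no finite ratio holds there for smaller $q$.

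Compared with the bound of [10], which concerns a different problem, we obtain the exact constants and the orders of magnitude at which they change. Compared with [7], [8], [12], our lower bounds apply to fractional solutions with growing denominators as well as to labelings.

The upper bounds are constructive. Given an LP optimum, the rounding solves the linear program (11), draws two random shifts, and uses one labeling that satisfies (2). Lemma 1 enters only the analysis. We have not determined the ratio inside the windows $q=\Theta(n^{1/r})$, the best dependence of the constants on $k$ and $\varepsilon$, or the levels of the ratio for multiway cut with more than three terminals.
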